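\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\refeqn}[1]{(\ref{eqn:#1})}
\newcommand{\SO}{\mathsf{SO(3)}}
\newcommand{\Sph}{\mathsf{S}}
\renewcommand{\Re}{\mathbb{R}}
\newtheorem{prop}{Proposition}

\title{\LARGE \bf Pushing a Payload from a Quadrotor UAV\\ with a Flexible Cable That Only Pulls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether a quadrotor can carry a payload above itself on a cable that is in tension everywhere and at all times. The cable is a spatial chain of $n$ links of equal length $l$ with arbitrary positive point masses. Thrust and moment are not bounded, and contact is ignored. It is shown that there are periodic motions, with strictly positive tension in every link, that keep the payload higher than the quadrotor by any given amount less than $\lfloor (n+1)/3\rfloor l$. This is sharp for two links, and the linear growth in $n$ is optimal. Moreover, a taut cable of length $L=nl$ can follow any continuous periodic motion of a curve that is $\lambda$-Lipschitz on $[0,L]$, with uniform error $O(L/n)$ for fixed $\lambda<1/3$ and $O(L/\sqrt n)$ for $\lambda=1/3$. Each of these motions is locally exponentially stabilized, for the full dynamics, by a smooth periodic feedback that keeps the cable taut.
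\end{abstract}

\section{Introduction}

A cable carried by a quadrotor is often modeled as a chain of rigid links. Goodarzi, Lee and Lee~\cite{GLL} derived this model in coordinate-free form to describe maneuvers in which the cable deforms, and they stabilized its hanging equilibrium. Such chains are differentially flat~\cite{Mur,KWS}, which allows the trajectory of the payload to be planned and tracked. Control of the shape of the cable has been approached numerically, by predictive control of a continuum model~\cite{SFG}.

However, a rigid link can push, and a cable cannot. The difference matters once the payload is to be held anywhere but below the vehicle. A chain can be balanced upside down by vibration~\cite{Ste,Ach} or by feedback~\cite{LLM}, but its links then carry the weight in compression. The continuum version of this ``Indian rope trick'' relies on bending stiffness~\cite{CF}. General results on tracking by oscillatory inputs~\cite{BS} do not control the sign of constraint forces. There is also a real obstruction: in a periodic motion without compression, every link has to point below the horizontal at some time.

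This leads to the question studied here. \emph{If every link has to pull at every instant, can the cable as a whole still push?} We show that it can, because the links need not point down together. In the model of~\cite{GLL}, with $n$ links of equal length $l$, arbitrary positive masses, unbounded inputs and no contact, we construct periodic motions with positive tensions and positive thrust that do the following.
\begin{itemize}
\item They keep the payload above the quadrotor at all times, by any given amount less than $\lfloor (n+1)/3\rfloor l$ (Proposition~\ref{prop:up}).
\item They follow any continuous periodic motion of a curve whose Lipschitz constant along the cable is at most $1/3$. For a fixed total length, the error tends to zero as $n$ grows, at a rate independent of the masses and of the speed of the curve (Proposition~\ref{prop:track}).
\item They are locally exponentially stable under a suitable periodic feedback (Proposition~\ref{prop:stab}).
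\end{itemize}
A finely divided cable can thus serve as a mast or a horizontal boom of one third of its length. To our knowledge, no earlier result holds a payload above the driven end of a chain by tension alone.

The motions are far from those of a smooth string. For a planar or spatial chain with a fixed end and no gravity, Preston~\cite{Pre} showed that the tensions are positive for all nonzero velocities exactly when consecutive links have positive inner products. In our motions all of these inner products are negative.

Three known ideas are used. Motions are generated by the flatness recursion of~\cite{Mur,KWS}. A force is replaced by a fast loop with the same mean, as in convex integration~\cite{Gro}. Errors are corrected along the cable by Blackwell's rule for approaching a set~\cite{Bla}. The new element is a motion of three taut links whose total extension in a prescribed direction never falls appreciably below $l$, whatever mean force they transmit.

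Section~\ref{sec:DM} gives the model and the obstruction. Section~\ref{sec:TD} treats three links, and Section~\ref{sec:CS} treats the whole system. Examples follow in Section~\ref{sec:EX}, and the proofs are in the Appendix.

\section{Dynamic Model of a Quadrotor with a Taut Cable}\label{sec:DM}

We use the notation of~\cite{GLL}. Gravity acts along $e_3$. The quadrotor has position $x_0\in\Re^3$, attitude $R\in\SO$, body angular velocity $\Omega$, mass $m_0$ and inertia $J$. Its inputs are the thrust $-fRe_3$ and the moment $M$. The $i$-th link has direction $q_i\in\Sph^2$ and length $l$, and it ends in a point mass $m_i>0$ located at $x_i=x_{i-1}+lq_i$. The payload is $m_n$, and $L=nl$. The height of the payload above the quadrotor is
\begin{align*}
H=(x_0-x_n)\cdot e_3=-l\sum_{i=1}^n q_i\cdot e_3 .
\end{align*}

For $z\neq0$, let $\nu(z)=z/\|z\|$ and $\Pi(z)=I-\nu(z)\nu(z)^T$, so that $D\nu(z)=\Pi(z)/\|z\|$. We write $\hat z$ for the matrix of $z\times{}$. A period $P>0$ is fixed arbitrarily. Periodic means $P$-periodic in the time $t$, and $2\pi$-periodic in the fast phase $\tau$ introduced later.

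\subsection{Equations of Motion}

Let $T_i$ be the tension of the $i$-th link. We treat the thrust as one more link by setting $T_0=f$ and $q_0=Re_3$. With $F_i=T_iq_i$ and $F_{n+1}=0$, the equations of motion are
\begin{gather}
F_i=F_{i+1}+m_i(ge_3-\ddot x_i),\qquad 0\le i\le n,\label{eqn:N}\\
\dot R=R\hat\Omega,\qquad J\dot\Omega+\hat\Omega J\Omega=M.\label{eqn:att}
\end{gather}
Eliminating $T_1,\dots,T_n$ gives the Euler--Lagrange equations of~\cite{GLL}. The accelerations, and hence the tensions, are smooth functions of the state and of $f$.

A motion is \emph{taut} if $T_i(t)>0$ for all $t$ and all $0\le i\le n$. A taut motion remains a solution when the rods are replaced by inextensible strings. It is restricted as follows.

\begin{prop}\label{prop:obs}
In a taut periodic motion, every closed convex cone that contains $q_i(t)$ for all $t$ also contains $e_3$. In particular, each link satisfies $q_i\cdot e_3>0$ at some time, and
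\begin{align}
\min_t H(t)<(n-1)l.\label{eqn:upper}
\end{align}
\end{prop}
\begin{proof}
See Appendix A.
\end{proof}

Thus the hanging shape is the only fixed shape that taut periodic motions can approximate link by link.

\subsection{Motions Generated by the Payload}

Let $y$ be a smooth periodic curve in $\Re^3$. Following~\cite{Mur,KWS}, put $x_n=y$. For $i=n,n-1,\dots$, define $F_i$ by \refeqn{N} and then set
\begin{align}
q_i=\nu(F_i),\qquad x_{i-1}=x_i-lq_i.\label{eqn:rec}
\end{align}
We call $y$ \emph{$k$-regular} if $F_n,\dots,F_k$ never vanish and $q_i\cdot q_{i+1}$ never vanishes for $k\le i<n$.

A $0$-regular curve gives a taut periodic motion of the full model. Indeed, a smooth curve has measure zero in $\Sph^2$, so some constant vector $b_0$ is never parallel to $q_0$. Take $f=\|F_0\|$ and
\begin{align*}
R=[\,\nu(\Pi(q_0)b_0),\ \nu(q_0\times b_0),\ q_0\,],
\end{align*}
and obtain $\Omega$ and $M$ from \refeqn{att}.

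\section{Trajectory Design for a Group of Three Links}\label{sec:TD}

\subsection{Control Problem Formulation}

We wish to find $0$-regular curves for which the points $x_i$ stay near prescribed positions. The design proceeds from the payload toward the quadrotor. Each step adds a faster oscillation to $y$. It is so small that the links already treated barely move, but repeated differentiation in \refeqn{N} makes it decisive for the next link.

\subsection{Oscillation of a Single Link}

Let $F(t)\in\Re^3$ and $p(t)\in\Sph^2$ be smooth and periodic, with $F\cdot p$ never zero. A prime denotes $\partial/\partial\tau$. A \emph{profile} for $(F,p)$ is a smooth periodic function $W(t,\tau)\in\Re^3$ such that, everywhere,
\begin{align}
W\cdot p=0,\qquad \int_0^{2\pi}W\,d\tau=0,\qquad W'\neq0.\label{eqn:W}
\end{align}
It defines two unit vectors,
\begin{align*}
U=\nu(F+W),\qquad V=\nu(U'').
\end{align*}
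These are well defined. First, $(F+W)\cdot p\ne0$. Second, the nonzero vector $W'\perp p$ is not parallel to $F+W$, so $U'\neq0$ and
\begin{align}
U\cdot U''=-\|U'\|^2<0.\label{eqn:obtuse}
\end{align}

\begin{prop}\label{prop:shake}
Let $y$ be $k$-regular, where $1\le k\le n$. If $k<n$, let $p=q_{k+1}$. If $k=n$, let $p$ be any smooth periodic unit vector with $p\cdot F_n$ never zero, such as $q_n$. Let $W$ be a profile for $(F_k,p)$. Then, for $\epsilon=P/(2\pi N)$ with $N$ a large integer, there are $(k-1)$-regular curves $y^\epsilon$ such that, uniformly in $t$ as $N\to\infty$,
\begin{gather*}
x_i^\epsilon\to x_i\quad(i\ge k),\qquad q_i^\epsilon\to q_i\quad(i>k),\\
q_k^\epsilon(t)-U(t,t/\epsilon)\to0,\qquad q_{k-1}^\epsilon(t)-V(t,t/\epsilon)\to0.
\end{gather*}
\end{prop}
\begin{proof}
See Appendix B.
\end{proof}

So the $k$-th link runs around the loop $U$, and the next link points along the acceleration of that loop.

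The simplest profile is $W=\delta(\cos\tau\,b+\sin\tau\,v)$, where $b(t),v(t)$ form a periodic orthonormal frame of $p^\perp$, constructed in the same way as $R$. For small $\delta$, it turns a $k$-regular curve into a $(k-1)$-regular one with arbitrarily small changes of $x_{k-1},\dots,x_n$. We call this a \emph{neutral step} at the $k$-th link.

\subsection{Extension in a Prescribed Direction}

Next we choose a loop whose acceleration points forward whenever the link itself does not.

\begin{prop}\label{prop:loop}
Let $(F,p)$ be as above, let $d(t)\in\Sph^2$ be smooth and periodic, and put $h=p\cdot d$. For every $\eta>0$ there is a profile such that, for all $t$ and $\tau$,
\begin{align}
U\cdot d&\ge-\eta,\label{eqn:U}\\
(U+V)\cdot d&\ge\sqrt{1-h^2}+\min\{h,0\}-\eta.\label{eqn:UV}
\end{align}
\end{prop}
\begin{proof}
See Appendix C.
\end{proof}

The bound \refeqn{UV} is poor when $p$ is close to $d$. But $p$ is itself a link, and in that case it supplies the extension. Since $h+\sqrt{1-h^2}\ge1$ on $[0,1]$, three links suffice.

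\begin{prop}\label{prop:three}
Let $y$ be $k$-regular with $k\ge3$, let $d(t)\in\Sph^2$ be smooth and periodic, and let $\eta>0$. There is a $(k-3)$-regular curve whose points $x_k,\dots,x_n$ stay within $\eta l$ of those of $y$, and for which
\begin{align*}
(q_k+q_{k-1}+q_{k-2})\cdot d\ge1-\eta\qquad\text{for all }t.
\end{align*}
\end{prop}
\begin{proof}
See Appendix D.
\end{proof}

No relation is required between $d$ and the force $F_k$ of the original curve. When they are opposite, the group pushes.

\section{Controller Design for a Quadrotor with a Taut Cable}\label{sec:CS}

\subsection{Upright Cable}

Choosing $d=-e_3$ for every group makes the cable stand.

\begin{prop}\label{prop:up}
For every $n\ge1$, $y_d\in\Re^3$ and $\eta>0$, there is a taut periodic motion, generated by a $0$-regular curve, such that for all $t$,
\begin{align}
\|x_n(t)-y_d\|<\eta,\qquad H(t)>\Big\lfloor\frac{n+1}{3}\Big\rfloor l-\eta.\label{eqn:up}
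\end{align}
\end{prop}
\begin{proof}
See Appendix E.
\end{proof}

Let $H_n^\star$ be the supremum of $\min_tH$ over taut periodic motions. From \refeqn{upper} and \refeqn{up},
\begin{align*}
\Big\lfloor\frac{n+1}{3}\Big\rfloor l\le H_n^\star\le(n-1)l.
\end{align*}
In particular $H_1^\star=0$ and $H_2^\star=l$, for all masses. A single joint in the cable is therefore enough for pushing.

\subsection{Tracking of a Moving Curve}

To follow a general curve, each group is directed against the error accumulated between it and the payload.

\begin{prop}\label{prop:track}
Let $\gamma:\Re\times[0,L]\to\Re^3$ be continuous and periodic in $t$. Suppose that
\begin{align*}
\|\gamma(t,s)-\gamma(t,\bar s)\|\le\lambda|s-\bar s|
\end{align*}
for all $t,s,\bar s$, where $0\le\lambda\le1/3$. There is a taut periodic motion, generated by a $0$-regular curve, such that for all $t$ and $0\le i\le n$,
\begin{align}
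\|x_i(t)-\gamma(t,il)\|<\frac Ln\Big(7+\min\Big\{\frac{8}{1-3\lambda},\,3\sqrt n\Big\}\Big).\label{eqn:track}
\end{align}
For $\lambda=1/3$, the first entry of the minimum is read as $\infty$.
\end{prop}
\begin{proof}
See Appendix F.
\end{proof}

Consecutive masses are a distance $l$ apart, while their targets are at most $l/3$ apart. The largest error is thus always at least $l/3$, and the order $L/n$ is optimal for fixed $\lambda<1/3$. A target given on a finite time interval is covered as well, since it can be made periodic by reflection.

\subsection{Feedback Stabilization}

\begin{prop}\label{prop:stab}
For the motion generated by any $0$-regular curve, there is a smooth periodic state feedback for $(f,M)$ that makes it a locally exponentially stable solution of \refeqn{N}, \refeqn{att}. Solutions that start sufficiently near it are taut for all later times. For the motions of Propositions~\ref{prop:up} and~\ref{prop:track}, they also satisfy \refeqn{up} and \refeqn{track}, respectively.
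\end{prop}
\begin{proof}
See Appendix G.
\end{proof}

\section{Examples}\label{sec:EX}

The mechanism can be seen for $n=2$, in the limit of the construction of Appendix C. Let $b=-e_3$ and let $v$ be horizontal. The payload is at rest, and
\begin{align*}
q_2&=\cos\theta\,b+\sin\theta\,v,\\
q_1&=|\sin\theta|\,b-\mathrm{sgn}(\theta)\cos\theta\,v,
\end{align*}
where $\theta$ swings between $-\pi/2$ and $\pi/2$. The middle mass travels on a half circle beneath the payload. The quadrotor drags it down one side and brakes it on the way up the other, so that $H=l(\cos\theta+|\sin\theta|)\ge l$. At $\theta=0$ the quadrotor changes sides along a horizontal half circle, which costs no height. Before the limit is taken, the swing slightly overshoots the horizontal, and the payload is supported during the overshoot.

For the cable simulated in~\cite{GLL}, with $n=5$ and $l=0.1\,\mathrm m$, Proposition~\ref{prop:up} keeps the payload above the quadrotor by any margin less than $0.2\,\mathrm m$. For $L=3\,\mathrm m$, $n=3000$ and $\gamma(t,s)=se_1/4$, Proposition~\ref{prop:track} keeps the cable within $39\,\mathrm{mm}$ of a horizontal boom of length $0.75\,\mathrm m$, with a payload of any mass at its tip. These figures are evaluations of the bounds, and no simulation is involved.

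\section{Conclusions}

A chain whose links are always in tension can hold a payload above a quadrotor, and with many links it can imitate a moving curve of up to one third of its length. These are existence results for the ideal model. The construction uses at least one new frequency per link, we give no bound on the inputs, and the feedback is local. The best Lipschitz constant in Proposition~\ref{prop:track} lies between $1/3$ and $1$. We have not determined it, nor $H_n^\star$ for $n\ge3$.

\appendix

\subsection{Proof for Proposition \ref{prop:obs}}

Sum \refeqn{N} from $i$ to $n$ and integrate over a period:
\begin{align*}
\int_0^PT_iq_i\,dt=Pg\sum_{j=i}^nm_j\,e_3.
\end{align*}
Since $T_i>0$, the integral lies in every closed convex cone that contains all $q_i(t)$. The cone $\{z:z\cdot e_3\le0\}$ does not contain $e_3$, so $q_i\cdot e_3>0$ at some time. At that time each other link contributes at most $l$ to $H$, which gives \refeqn{upper}.

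\subsection{Proof for Proposition \ref{prop:shake}}

Define periodic matrices $\Lambda_n,\dots,\Lambda_k$ by
\begin{align}
\Lambda_n=-m_nI,\qquad \Lambda_{i-1}=\frac{m_{i-1}l}{\|F_i\|}\Pi(q_i)\Lambda_i.\label{eqn:Lam}
\end{align}
If $q_i\cdot q_{i+1}\ne0$, then $\Pi(q_i)$ maps $q_{i+1}^\perp$ onto $q_i^\perp$. Hence the range of $\Lambda_k$ is $q_{k+1}^\perp$ for $k<n$, and it is $\Re^3$ for $k=n$. In both cases it contains $W$. The rank is constant, so the pseudoinverse of $\Lambda_k$ is smooth and periodic. Let $r=n-k+1$. As $W$ has zero mean, taking zero-mean primitives in $\tau$ gives a smooth periodic $Y(t,\tau)$ with
\begin{align*}
\Lambda_k\,\partial_\tau^{2r}Y=W.
\end{align*}
We set $y^\epsilon(t)=y(t)+\epsilon^{2r}Y(t,t/\epsilon)$. It is periodic for the stated values of $\epsilon$.

A \emph{two-scale function} is a smooth function of $(\epsilon,t,\tau)$, defined for $\epsilon$ in a neighborhood of zero and periodic in $t$ and $\tau$, that is evaluated at $\tau=t/\epsilon$. On such functions $d/dt=\epsilon^{-1}\mathcal D$, where $\mathcal D=\partial_\tau+\epsilon\partial_t$. We claim that for $i=n,\dots,k$,
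\begin{align}
x_i^\epsilon=x_i+\epsilon^{2(i-k+1)}X_i,\quad F_i^\epsilon=F_i+\epsilon^{2(i-k)}\Phi_i,\label{eqn:exp}
\end{align}
with two-scale functions $X_i,\Phi_i$.

Start with $X_n=Y$ and $\Phi_{n+1}=0$. Given $X_i$ and $\Phi_{i+1}$, equation \refeqn{N} yields
\begin{align*}
\Phi_i=\epsilon^2\Phi_{i+1}-m_i\mathcal D^2X_i.
\end{align*}
If $i>k$, then $F_i^\epsilon$ does not vanish for small $\epsilon$. Taylor's formula gives $q_i^\epsilon=q_i+\epsilon^{2(i-k)}\Gamma_i$ with the two-scale function
\begin{align*}
\Gamma_i=\int_0^1D\nu\big(F_i+\sigma\epsilon^{2(i-k)}\Phi_i\big)\Phi_i\,d\sigma.
\end{align*}
Then \refeqn{rec} gives $X_{i-1}=\epsilon^2X_i-l\Gamma_i$, which proves the claim.

At $\epsilon=0$ these relations reduce to
\begin{align*}
\Phi_n=-m_nY'',\qquad \Phi_{i-1}=\frac{m_{i-1}l}{\|F_i\|}\Pi(q_i)\Phi_i''.
\end{align*}
Thus $\Phi_k=W$ at $\epsilon=0$. So $F_k^\epsilon$ does not vanish for small $\epsilon$, and $q_k^\epsilon$ is a two-scale function equal to $U$ at $\epsilon=0$. By \refeqn{exp}, both $F_k^\epsilon$ and $\ddot x_k^\epsilon=\ddot x_k+\mathcal D^2X_k$ are bounded. Therefore
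\begin{align*}
\epsilon^2F_{k-1}^\epsilon
&=\epsilon^2\big(F_k^\epsilon+m_{k-1}(ge_3-\ddot x_k^\epsilon)\big)+m_{k-1}l\,\mathcal D^2q_k^\epsilon\\
&=m_{k-1}l\,U''+O(\epsilon).
\end{align*}
Hence $F_{k-1}^\epsilon$ does not vanish, and all the stated limits hold.

Finally, the inner product $q_i^\epsilon\cdot q_{i+1}^\epsilon$ is uniformly close to $q_i\cdot q_{i+1}$ for $k<i<n$, to $U\cdot p$ for $i=k<n$, and to $V\cdot U$ for $i=k-1$. These continuous periodic functions never vanish, the last one by \refeqn{obtuse}. So $y^\epsilon$ is $(k-1)$-regular.

\subsection{Proof for Proposition \ref{prop:loop}}

We may assume $\eta<1$. Put $\delta=\eta/4$.

\emph{Step 1: a frame.} The set $\{rp(t)-d(t):r,t\in\Re\}$ has measure zero in $\Re^3$. For a small $z$ outside it, $\nu(d+z)$ is never parallel to $p$. Replacing $d$ by $\nu(d+z)$ changes both sides of \refeqn{U} and \refeqn{UV} by amounts that tend to zero with $z$, uniformly in $t$ and in the unit vectors $U,V$. As $\eta$ is arbitrary, we may assume that $S=\sqrt{1-h^2}$ is positive. Let
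\begin{align*}
b=(d-hp)/S,\qquad v=p\times b.
\end{align*}
Then $p,b,v$ is a smooth periodic orthonormal frame, with $b\cdot d=S$ and $v\cdot d=0$.

\emph{Step 2: the swing.} For $|\tau|\le\pi/2$, define
\begin{align*}
\theta(\tau)=\frac\pi2+\delta+\delta\ln\cos(a\tau),
\end{align*}
where $a\in(0,1)$ is chosen so that $\theta(\pm\pi/2)=0$. Extend it by $\theta(\tau+\pi)=-\theta(\tau)$. The result is even, periodic and $C^1$. It is piecewise smooth, with jumps of $\theta''$ at $\tau_\pm=\pm\pi/2$, and $\theta'$ vanishes only at $0$ and $\pi$. On $(-\pi/2,\pi/2)$ we have $\theta'=-\delta a\tan(a\tau)$ and $\theta''=-\delta a^2/\cos^2(a\tau)$. Hence, away from $\tau_\pm$,
\begin{align}
\theta\theta''<0,\qquad|\theta''|\ge\delta a^2,\qquad(\theta')^2\le\delta|\theta''|.\label{eqn:theta}
\end{align}

Let $u=\cos\theta\,b+\sin\theta\,v$. Then
\begin{align*}
u''=|\theta''|\zeta-(\theta')^2u,\quad \zeta=|\sin\theta|\,b-\mathrm{sgn}(\theta)\cos\theta\,v.
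\end{align*}
The unit vector $\zeta$ is orthogonal to $u$, so \refeqn{theta} gives $\|\nu(u'')-\zeta\|\le\delta$. Since $|\theta|\le\pi/2+\delta$, we have $\cos\theta\ge-\delta$ and $\cos\theta+|\sin\theta|\ge1-2\delta$. Thus
\begin{align}
u\cdot d\ge-\delta,\qquad(u+\nu(u''))\cdot d\ge S-3\delta.\label{eqn:model}
\end{align}
At each of $\tau_\pm$ we have $u=b$. The two one-sided limits of $u''$ there are $Bv-\beta b$ and $-Bv-\beta b$, where $B=\delta a^2/\cos^2(a\pi/2)$ and $\beta=\theta'(\pi/2)^2\le\delta B$.

\emph{Step 3: zero mean.} The function $\cos\theta$ is even and $\pi$-periodic, and it takes both signs. So there is a smooth, positive, even, $\pi$-periodic $\rho(\tau)$ with $\int_0^{2\pi}\rho\cos\theta\,d\tau=0$. Also $\int_0^{2\pi}\rho\sin\theta\,d\tau=0$, because $\sin\theta$ changes sign under a shift by $\pi$. Define
\begin{align*}
w=\rho(\tau)(2+\sin\tau)\,u.
\end{align*}
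It has zero mean, since $\rho u\sin\tau$ is odd in $\tau$. Moreover, $w'$ never vanishes. Where $\theta'\neq0$, it has a nonzero component orthogonal to $u$. At $\tau=0$ and $\tau=\pi$, it equals $\pm\rho u$.

\emph{Step 4: smoothing.} At the jumps we steer the acceleration through the direction $p$. For $A>0$ let $Z=F+Aw$, and put
\begin{align*}
c_\pm(t)=B\|Z\|\Big(p-\frac{Z}{Z\cdot p}\Big)\Big|_{\tau=\tau_\pm}.
\end{align*}
Then $c_\pm\cdot p=0$, and $D\nu(Z)c_\pm=B\,\Pi(Z)p$ at $\tau_\pm$.

For small $\sigma>0$, let $[\,\cdot\,]_\sigma$ denote convolution in $\tau$ with a smooth probability density supported in $[-\sigma,\sigma]$. Let $\chi_\pm(\tau)\in[0,1]$ be smooth and periodic, equal to one within distance $\sigma$ of $\tau_\pm$ and to zero beyond distance $2\sigma$. Write $\chi=\chi_++\chi_-$. Let $\psi_\pm$ be the periodic function with zero mean whose second derivative is $\chi_\pm$ minus its mean. The profile is
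\begin{align*}
W=A[w]_\sigma+c_+\psi_++c_-\psi_-.
\end{align*}
It is smooth, orthogonal to $p$, and has zero mean. As $\sigma\to0$, we have $\chi_\pm\to0$ in $L^1$, so $W\to Aw$ and $W'\to Aw'$ uniformly. Hence \refeqn{W} holds for small $\sigma$.

For fixed $A$, the functions $Z,Z'$ are uniformly continuous and $Z''$ is bounded. Therefore, uniformly as $\sigma\to0$,
\begin{align*}
U''&=D\nu(F+W)W''+D^2\nu(F+W)(W',W')\\
&=[\nu(Z)'']_\sigma+B\chi\,\Pi(Z)p+o(1).
\end{align*}
As $A\to\infty$, the identity $\nu(Z)=\nu(w+F/A)$ shows that $\nu(Z)\to u$, $\nu(Z)''\to u''$ and $\Pi(Z)p\to p$ in $L^\infty$. So, by taking first $A$ large and then $\sigma$ small, we make $U$ and $U''$ uniformly as close as we wish to $u$ and to
\begin{align*}
G=[u'']_\sigma+B\chi p.
\end{align*}

\emph{Step 5: estimates.} Where $\chi=0$, we have $G=u''+o(1)$ as $\sigma\to0$, with $\|u''\|\ge\delta a^2$, and \refeqn{model} applies. Where $\chi>0$, we have $u=b+o(1)$ and
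\begin{align*}
G=\alpha v+B\chi p-\beta b+o(1),\qquad|\alpha|\le B.
\end{align*}
If $\chi<1$, the convolution does not reach the jump, and we can take $|\alpha|=B$. So $\|\alpha v+B\chi p\|\ge B$ in every case. Since $\beta\le\delta B$, the vector $\nu(G)$ is within $\delta+o(1)$ of $\nu(\alpha v+B\chi p)$. The component of the latter along $d$ is at least $\min\{h,0\}$, because $v\cdot d=0$. Thus, where $\chi>0$,
\begin{align*}
(u+\nu(G))\cdot d\ge S+\min\{h,0\}-\delta-o(1).
\end{align*}
In both regions $\|G\|$ has a positive lower bound independent of $A$ and of small $\sigma$. Hence $V$ can be made uniformly close to $\nu(G)$. Keeping all the approximation errors below $\delta$ in total gives \refeqn{U} and \refeqn{UV}.

\subsection{Proof for Proposition \ref{prop:three}}

Assume $\eta<1$ and let $\eta_1=\eta/6$. We take three steps, each of which moves $x_k,\dots,x_n$ by less than $\eta_1l$.

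First, apply Proposition~\ref{prop:shake} at the $k$-th link, with a profile from Proposition~\ref{prop:loop}. By \refeqn{U}, we obtain a $(k-1)$-regular curve with $h:=q_k\cdot d\ge-\eta_1$.

Second, do the same at the $(k-1)$-th link, where now $p=q_k$. By \refeqn{UV}, we obtain a $(k-2)$-regular curve with $q_k\cdot d\ge h-\eta_1$ and
\begin{align*}
(q_{k-1}+q_{k-2})\cdot d\ge\sqrt{1-h^2}+\min\{h,0\}-\eta_1.
\end{align*}
Since $\sqrt{1-h^2}\ge1-|h|$, the sum of the three components is at least
\begin{align*}
1+3\min\{h,0\}-2\eta_1\ge1-5\eta_1.
\end{align*}

Third, take a neutral step at the $(k-2)$-th link that changes this sum by less than $\eta_1$. The resulting curve is $(k-3)$-regular and has the stated properties.

\subsection{Proof for Proposition \ref{prop:up}}

Take $d=-e_3$. Start from $y\equiv y_d$, which is $n$-regular because $F_n=m_nge_3$.

Suppose $n\ge2$. Let $p=\cos\kappa\,e_1-\sin\kappa\,e_3$ with $\kappa>0$ small, so that $p\cdot F_n\ne0$ and $h=\sin\kappa>0$. Apply Propositions~\ref{prop:shake} and~\ref{prop:loop} at the $n$-th link, and take a neutral step at the $(n-1)$-th. By \refeqn{UV}, these two links contribute at least $l\cos\kappa$ to $H$, up to an arbitrarily small error. The curve is now $(n-2)$-regular. Next, apply Proposition~\ref{prop:three} to $\lfloor(n-2)/3\rfloor$ successive groups. Each contributes at least $l$, up to an arbitrarily small error.

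At most two links remain. Apply Propositions~\ref{prop:shake} and~\ref{prop:loop} to each in turn. By \refeqn{U}, their contributions are nonnegative up to an arbitrarily small error. For $n=1$, only this last step is needed.

The final curve is $0$-regular. There are finitely many steps, and each disturbs the payload and the earlier contributions as little as we wish. Since $1+\lfloor(n-2)/3\rfloor=\lfloor(n+1)/3\rfloor$, we obtain \refeqn{up}.

\subsection{Proof for Proposition \ref{prop:track}}

Let $\mu=1-3\lambda\in[0,1]$, and let $\eta>0$ be small. In this proof, $o(1)$ refers to $\eta\to0$ with $n$ fixed, and it is uniform in $t$.

Mollification in $t$ preserves the Lipschitz bound, so we may take $\gamma$ smooth in $t$ at the cost of an error $\eta l$. Start from
\begin{align*}
y(t)=\gamma(t,L)+\epsilon\big(\cos(t/\epsilon)e_1+\sin(t/\epsilon)e_2\big),
\end{align*}
with $\epsilon=P/(2\pi N)<\eta l$. The added acceleration has norm $1/\epsilon$, so $y$ is $n$-regular for large $N$. Define the errors
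\begin{align*}
E_i(t)=\big(\gamma(t,il)-x_i(t)\big)/l.
\end{align*}

Suppose that after $j$ groups the curve is $k$-regular, with $k=n-3j$, and let $r_j(t)=\|E_k(t)\|$. Thus $r_0<\eta$. If $k\ge3$, choose a constant $z$ with $\|z\|<\eta$ such that $E_k+z$ never vanishes. This is possible because a smooth curve has measure zero in $\Re^3$. Apply Proposition~\ref{prop:three} with
\begin{align*}
d=-\nu(E_k+z).
\end{align*}
Since $\|E_k+r_jd\|\le2\eta$, the new curve satisfies
\begin{align*}
E_{k-3}&=-r_jd+\Delta+o(1),\\
\Delta&=q_k+q_{k-1}+q_{k-2}+\frac{\gamma(t,(k-3)l)-\gamma(t,kl)}{l}.
\end{align*}
Here $\|\Delta\|\le4$ and $\Delta\cdot d\ge\mu-\eta$. In particular, $r_{j+1}\le r_j+4+o(1)$, so the $r_j$ remain bounded as $\eta\to0$. Expanding the square gives
\begin{align*}
r_{j+1}^2\le r_j^2-2\mu r_j+16+o(1).
\end{align*}
It follows that $r_j\le4\sqrt j+o(1)\le3\sqrt n+o(1)$, as $j\le n/3$. If $\mu>0$, it also follows that $r_{j+1}\le r_j+o(1)$ at every time when $r_j\ge8/\mu$. By induction, $r_j\le8/\mu+4+o(1)$.

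When $k<3$, finish with neutral steps to obtain a $0$-regular curve. Later steps change the earlier errors by $o(1)$. Every index is within two of an index $n-3j\ge0$, and $\|E_i-E_{i-1}\|\le4/3$. Therefore
\begin{align*}
\|E_i\|\le\min\{8/\mu,\,3\sqrt n\}+4+\tfrac83+o(1),
\end{align*}
which gives \refeqn{track} for small $\eta$.

\subsection{Proof for Proposition \ref{prop:stab}}

We first show that the linearization along the motion is controllable on $[0,P]$. Let $\phi(t)\in\Re^3$ and $\psi(t)\in\Re$ be smooth and vanish near $t=0$. The recursion \refeqn{N}, \refeqn{rec} is local in time. For small $a$, it applies to $y+a\phi$ on $[0,P]$ and gives vectors $F_i^a$ and $q_i^a$. Let $Q^a(t)$ be the rotation of least angle that takes $q_0$ to $q_0^a$. Put
\begin{align*}
f^a=\|F_0^a\|,\qquad R^a=Q^aR\exp(a\psi\hat e_3),
\end{align*}
and define $M^a$ by \refeqn{att}. This is a smooth family of solutions with the same initial state. Its derivative $\delta$ at $a=0$ solves the linearized equations from the zero state.

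Induction in \refeqn{N} and \refeqn{rec} gives $\delta x_n=\phi$ and, for $0\le i\le n$,
\begin{align*}
\delta q_i&=\|F_i\|^{-1}\Pi(q_i)\Lambda_i\,\phi^{(2n-2i+2)}+\cdots,\\
\delta\dot q_i&=\|F_i\|^{-1}\Pi(q_i)\Lambda_i\,\phi^{(2n-2i+3)}+\cdots.
\end{align*}
The matrices $\Lambda_i$ are those of \refeqn{Lam}, and the dots contain only lower derivatives of $\phi$. By $0$-regularity, $\Pi(q_i)\Lambda_i$ has range $q_i^\perp$. We can thus choose the derivatives of $\phi$ at $t=P$, in increasing order, to obtain any variation of
\begin{align*}
(x_n,\dot x_n,q_n,\dot q_n,\dots,q_0,\dot q_0)\in\mathsf T\Re^3\times(\mathsf T\Sph^2)^{n+1}.
\end{align*}
The two remaining directions of the state are rotation about $q_0$ and its rate. They are assigned by $\psi(P)$ and $\dot\psi(P)$. This proves controllability.

The state manifold is orientable, so it has a smooth periodic frame along the motion. Through an exponential map, this frame gives periodic local coordinates $\xi$ centered on the motion. The linearization takes the form $\dot\xi=\mathbf A(t)\xi+\mathbf B(t)\mathbf u$ with smooth periodic coefficients, where $\mathbf u$ is the deviation of $(f,M)$.

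We use the following standard result~\cite{BCD}. For a controllable periodic pair $(\mathbf A,\mathbf B)$, the Riccati equation
\begin{align*}
-\dot\Sigma=\mathbf A^T\Sigma+\Sigma\mathbf A-\Sigma\mathbf B\mathbf B^T\Sigma+I
\end{align*}
has a positive-definite periodic solution. Choose $\mathbf u=-\mathbf B^T\Sigma\xi$ near the motion, and extend it by a cutoff. Along the nonlinear closed loop,
\begin{align*}
\frac{d}{dt}\,\xi^T\Sigma\xi\le-\|\xi\|^2+O(\|\xi\|^3),
\end{align*}
which proves local exponential stability.

In closed loop, $T_0,\dots,T_n$ are continuous functions of the time and the state. Their positivity and the strict inequalities \refeqn{up} or \refeqn{track} hold with a uniform margin on the periodic motion. They therefore persist for all solutions that start sufficiently near it.

\end{document}
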